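# The Sample Complexity of Safety-Aware Finetuning in Learning-Augmented Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning (ML) can cut the energy costs of pumps, batteries and cooling plants, provided that its actions pass through a safety filter. The LAOC algorithm of Yang, Li, Li, Wierman and Ren supplies such a filter and finetunes the ML model through it. Its authors argue that the filter makes learning easier. We show that it can instead multiply the required number of training episodes by the horizon $H$.

Our setting has linear dynamics, quadratic risk, unconstrained actions, Lipschitz losses, bounded Lipschitz models, and safe sets whose reservation weights are bounded independently of $H$. On a scalar system, we construct a $p$-parameter affine model that is hard to finetune through every deterministic continuous filter that passes safe ML actions unchanged. Reaching a small per-round excess loss $\varepsilon$ takes $\Omega(pH/\varepsilon^2)$ episodes in the worst case. On that system, the bound is tight for LAOC with its recommended reservation margin.

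Safety itself does not force the factor $H$. We give a closed-form filter, LIFT, that uses the same safe sets and needs only $O(p/\varepsilon^2)$ episodes in every dimension. Its total squared correction never exceeds the largest amount by which the unfiltered model violates the safe-set inequality, and the constant 1 in this guarantee is optimal.

## 1 Introduction

A water tank lets a utility pump when electricity is cheap and clean, and serve the demand later. Batteries and cooling plants offer similar freedom. ML is good at exploiting this freedom, but it comes with no worst-case guarantee, so critical infrastructures need to run it behind a safety filter.

Yang et al. [1] give such a filter, called LAOC. It keeps the cumulative safety risk within a factor $1+\lambda$ of the risk of a trusted control prior, in every round of every instance. It plays the ML action when that action lies in a safe action set, and projects it onto the set otherwise. Yang et al. also propose *safety-aware finetuning*, which trains the model on the loss of the filtered actions. Their generalization bound [1, Theorem 4.5] contains a covering number that is left unevaluated. They argue that, for a given model, this number is smaller with the filter than without it, because the filter removes actions.

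The argument is plausible, since projection onto a fixed convex set is nonexpansive. However, the safe set is not fixed. Its size depends on the risk budget left by earlier actions, and hence on the model parameters. We show that this feedback can make the budget chaotic. A single parameter can then fit $\Omega(H)$ arbitrary labels, and finetuning can memorize its training set.

To remove the effect, we project the action together with the square root of the budget that the model leaves unspent. We call this lifted filter LIFT.

**Contributions.** We work with linear dynamics, quadratic risk and unconstrained actions, under the boundedness and Lipschitz assumptions of Section 3.3.

First, on a scalar system, we prove an $\Omega(\min\{1,\sqrt{pH/n}\})$ lower bound on the per-round excess loss after $n$ training episodes. It holds for every learner and every deterministic continuous filter that intervenes only on unsafe actions. We also prove a matching upper bound for LAOC on that system.

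Second, we design LIFT, which has the same safety guarantee and excess loss $O(\sqrt{p/n})$, the bound that holds with no filter at all. We prove a sharp bound on how far LIFT departs from the model.

Lastly, we compare the filters on the hard instances. LAOC has constant per-round loss until it has seen $\Omega(pH)$ episodes, while LIFT has per-round loss $O(H^{-1/2})$ without training.

The learning bounds need reservation weights that do not grow with $H$. This covers the weights of [1] for contractive systems, and the lossless tank with constant weights. It does not cover the growing weights that [1] assigns to the lossless tank.

## 2 Related Work

**Learning-augmented online control.** The safety constraint, the safe sets and the finetuning objective that we study are from [1]. Projection with a reservation cost, and training through it, appear earlier in smoothed online optimization [2]. Anytime constraints against a prior are studied for reinforcement learning in [3]. The loss bounds in [1, 2] charge separately for each round in which the model is far from the prior. Our bound charges for the largest cumulative violation.

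**Learning under safety filters.** Intervening only on unsafe actions is a standard design principle [4]. Oh et al. [5] prove that such a filter, built on the maximal safe set, preserves the asymptotic optimality of reinforcement learning. Our lower bound shows that the principle can still have a finite-sample cost. Filters that account for future interventions have also been proposed, for example in [6]. Slutzky et al. [7] show that safety requirements can increase the Lipschitz constant of the map from tasks to controllers, in an infinite-sample setting.

**Chaos and model capacity.** The VC dimension of a recurrent network can grow linearly with its input length [8]. The interval-covering argument of Li and Yorke [9] has been used to produce exponentially many oscillations in deep networks [10]. We use that argument too. Here the unfiltered model is affine and stable, and the oscillations must be forced out of an unknown filter.

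**Control with limited resources.** Running the unconstrained controller on a virtual state and bounding the mismatch in $\ell_2$ is the idea of $\mathcal L_2$ anti-windup design [11]. Storing a budget as the square of an auxiliary state is familiar from energy tanks [12]. LIFT combines these ideas with Lindley's recursion [13].

## 3 Problem Formulation

In this section, we recall the model of [1] in its linear-quadratic form, define the finetuning problem, and state our assumptions.

### 3.1 Safe Online Control

An episode has rounds $h=1,\dots,H$. The state, measured from its nominal level, evolves as
$$x_{h+1}=Ax_h+Bu_h-w_h .$$
The action $u_h$ is unconstrained, and the disturbance $w_h$ is revealed after it is chosen. Writing $z_h=(x_h,u_h)$, round $h$ incurs a loss $c_h(z_h)$ and a risk $r_h=\|z_h\|^2$. The risk in the case study of [1] has this form after rescaling. Let $J_H=\sum_h c_h(z_h)$ and $R_h=\sum_{i\le h}r_i$. An instance consists of the initial state, the disturbances, the losses, and any features used by the model.

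**Safety constraint.** A control prior runs on its own virtual trajectory from the same initial state. We mark its quantities with $\dagger$. A controller is *$(1+\lambda)$-safe*, for $\lambda>0$, if $R_h\le(1+\lambda)R_h^\dagger$ in every round of every instance.

Let $e_h=x_h-x_h^\dagger$. Given reservation weights $q_0,\dots,q_{H-1}\ge0$ and $q_H=0$, define the *budget*, the *slack* and the *safe set* by
$$S_h=(1+\lambda)R_h^\dagger-R_h,\qquad s_h=S_h-q_h\|e_{h+1}\|^2,\qquad \mathcal U_{\lambda,h}=\{u_h: s_h\ge0\},$$
with $S_0=s_0=0$. Put
$$g_h(e,u)=\|x_h^\dagger+e\|^2+\|u\|^2+q_h\|Ae+B(u-u_h^\dagger)\|^2 .$$
We always require the weights to be *valid*, meaning that
$$\psi_h(e):=(1+\lambda)r_h^\dagger+q_{h-1}\|e\|^2-\min_u g_h(e,u)\ge0\quad\text{for all } e,\ x_h^\dagger,\ u_h^\dagger. \tag{1}$$
Validity keeps the safe sets nonempty. The proof of [1, Proposition 4.2] establishes it, by taking $u=u_h^\dagger$, for
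$$q_h=C_1\Big(1+\frac1\lambda\Big)\sum_{i=0}^{H-h-1}\big(C_2\|A\|^2\big)^i,\qquad C_1,C_2\ge1. \tag{2}$$

### 3.2 Filters and Finetuning

An ML model with parameter $\theta\in[0,1]^p$ provides a decision rule $\tilde\pi_{\theta,h}(x)$ in each round. Following these rules with no filter gives the *pure ML trajectory*, whose quantities carry a tilde.

A *filter* is a deterministic online rule that chooses $u_h$ from the data revealed so far. It may evaluate the current and past decision rules at any states, but it has no other access to $\theta$.

- A filter is **least restrictive** if it always acts in $\mathcal U_{\lambda,h}$, and plays $\tilde\pi_{\theta,h}(x_h)$ whenever that action lies in $\mathcal U_{\lambda,h}$.
- A filter is **continuous** for a model if, on each fixed instance, its actions are continuous in $\theta$.

LAOC projects $\tilde\pi_{\theta,h}(x_h)$ onto $\mathcal U_{\lambda,h}$. It has both properties for the models considered here.

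**Objective.** Fix a filter and an unknown distribution over instances. Let $\mathcal L(\theta)=\mathbb E[J_H]/H$ be the per-round loss of the filtered model. A learner sees $n$ independent instances in full and outputs $\hat\theta$. Its excess loss is
$$\mathcal E_n=\mathbb E\,\mathcal L(\hat\theta)-\inf_\theta\mathcal L(\theta).$$
Safety-aware finetuning is the learner that minimizes the empirical filtered loss.

### 3.3 Assumptions

**Assumption 3.1 (Bounded reservation).** All weights satisfy $q_h\le\bar q$.

**Assumption 3.2 (Regular model and data).** There is a constant $K$ such that, for all instances, rounds and parameters:

1. $c_h$ is $K$-Lipschitz and $|c_h(0)|\le K$;
2. $\|z_h^\dagger\|\le K$ and $\|\tilde z_h(\theta)\|\le K$;
3. $\tilde z_h(\theta)$ is $K$-Lipschitz in $\theta$, and $\tilde\pi_{\theta,h}(x)$ is $K$-Lipschitz in each of $\theta$ and $x$. Parameters are measured in $\|\cdot\|_\infty$.

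**Assumption 3.3 (Scalar storage).** We have $A=a\in[0,1]$ and $B=1$. For some $C_1\ge1$,
$$q_{H-1}\ge C_1(1+1/\lambda),\qquad q_h\ge C_1(1+1/\lambda)(1+a^2)\quad(h\le H-2).$$

The weights (2) satisfy Assumption 3.1 uniformly in $H$ when $C_2\|A\|^2<1$. On the scalar system, they also satisfy Assumption 3.3.

The inequalities in Assumption 3.3 imply validity: take $u=u_h^\dagger-ae$ for $h<H$, and $u=u_H^\dagger$ for $h=H$. Hence the lossless tank, $a=1$, also admits bounded valid weights.

Assumption 3.2 makes the unfiltered problem easy. By Lemma B.1, empirical minimization with no filter has $\mathcal E_n=O(\sqrt{p/n})$.

Below, $c$ and $C$ denote positive constants that depend only on $\lambda,\bar q,K$, and also on $C_1$ in Proposition 4.2.

## 4 Lifted Safety Filtering (LIFT)

We first show why least-restrictive filters are hard to learn through. We then present LIFT and its guarantees. The proofs are in the appendix.

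### 4.1 Challenges Due to Least-Restrictive Filtering

One might hope to control the sensitivity of LAOC by choosing a better map into the safe set. The next theorem shows that no continuous choice works, even one that uses the whole history.

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.3 hold, and let the prior be $u_h^\dagger\equiv0$. There are $c,K,H_0>0$, depending only on $\lambda$ and $\bar q$, with the following property. For all $H\ge H_0$ and $p\ge1$, there are a model affine in $\theta\in[0,1]^p$ and a finite set $\mathcal Y$ of instances that satisfy Assumption 3.2. For every continuous least-restrictive filter, every $n\ge 1$ and every possibly randomized learner, some distribution on $\mathcal Y$ gives*
$$\mathcal E_n\ge c\min\Big\{1,\sqrt{pH/n}\Big\}.$$

The proof uses two facts about the filter. With a large budget it must follow the model, and with a tiny budget it must stay near the prior. A disturbance that punishes the model's action therefore reverses the order of these two budgets. Repeating this fold lets one parameter encode $\Omega(H)$ bits. A disturbance that rewards the model's action keeps large budgets large and tiny budgets tiny. Repeating it turns any one bit into a loss difference of order $H$.

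The effect is not caused by an overly cautious safe set. Take $a=0$, the zero prior, and $q_h=1+1/\lambda$ for $h<H$. If $s_h<0$ for some $h<H$, the disturbance that makes $x_{h+1}^\dagger=e_{h+1}/\lambda$ forces $S_{h+1}\le s_h<0$. Thus $\mathcal U_{\lambda,h}$ is the largest possible safe set in this case, and the theorem still applies.

The lower bound has the right order for LAOC. The next statement includes the value $C_1=1+1/\sqrt{1+\lambda}$ recommended in [1].

**Proposition 4.2.** *Under Assumptions 3.1–3.3 with $C_1>1$, safety-aware finetuning through LAOC has $\mathcal E_n\le C\min\{1,\sqrt{pH/n}\}$.*

### 4.2 Algorithm Design

By Theorem 4.1, a continuous filter that acts in the safe sets and avoids the factor $H$ must sometimes change a safe action. To decide when, we write the safe set as a ball.

Let $\kappa_h(e)=\arg\min_u g_h(e,u)$, which is affine in $e$, and let $G_h=(I+q_hB^\top B)^{1/2}$. For any trajectory, define the centered action $\nu_h=G_h(u_h-\kappa_h(e_h))$. Completing the square gives
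$$s_h=s_{h-1}+\psi_h(e_h)-\|\nu_h\|^2. \tag{3}$$
So the vector $(\sqrt{s_h},\nu_h)$ of a safe trajectory lies on a sphere whose radius is known before acting. Its first coordinate records what is saved, and its second records what is spent. LIFT scales the model's saving and spending by the same factor.

> **Algorithm 1: LIFT**
>
> Set $t_0=\tilde t_0=0$. For $h=1,\dots,H$:
>
> 1. Advance the prior and the pure ML trajectory on their own virtual states.
> 2. Set $\tilde t_h=\big([\tilde t_{h-1}^2+\tilde s_h-\tilde s_{h-1}]^+\big)^{1/2}$ and $\tilde\zeta_h=(\tilde t_h,\tilde\nu_h)$.
> 3. Set $\rho_h=\big(t_{h-1}^2+\psi_h(e_h)\big)^{1/2}$.
> 4. Let $\zeta_h=(t_h,\nu_h)$ be the projection of $\tilde\zeta_h$ onto the ball of radius $\rho_h$ centered at the origin.
> 5. Play $u_h=\kappa_h(e_h)+G_h^{-1}\nu_h$.

The algorithm is online because $\tilde s_h$ does not depend on $w_h$. Step 4 is a rescaling, so no optimization solver is needed.

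### 4.3 Performance Bounds

We bound the safety risk, the loss relative to the model, and the generalization error, in that order.

#### 4.3.1 Safety constraint satisfaction

**Theorem 4.3.** *For any valid weights, model and instance, LIFT plays $u_h\in\mathcal U_{\lambda,h}$ in every round. In particular, it is $(1+\lambda)$-safe.*

#### 4.3.2 Average performance

A filter could generalize well by ignoring the model, so we next bound how far LIFT departs from it. Define the *overdraft* of the pure ML trajectory by
$$D_h=\max_{0\le i\le h}(-\tilde s_i).$$
We have $D_H=0$ exactly when LAOC would never intervene.

**Theorem 4.4.** *For any valid weights, model and instance, LIFT satisfies*
$$\sum_{i=1}^h\|z_i-\tilde z_i\|^2\le D_h\qquad\text{for all }h. \tag{4}$$
*For $K$-Lipschitz losses, it follows that $J_H\le\tilde J_H+K\sqrt{HD_H}$.*

*No $(1+\lambda)$-safe filter satisfies (4) for all horizons, models and instances with a factor smaller than $1$ on the right. This holds already for $A=0$, $B=1$ and weights bounded uniformly in $H$.*

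Thus LIFT follows the model exactly until the model first overdraws. After that, the constant in (4) does not depend on the horizon, the dynamics or the sensitivity of the model. The error measure differs from the one in [1, Theorem 4.4], and we do not claim that either bound always implies the other.

#### 4.3.3 Generalization of safety-aware finetuning

**Theorem 4.5.** *Under Assumptions 3.1 and 3.2, in any dimension, safety-aware finetuning through LIFT has $\mathcal E_n\le C\sqrt{p/n}$. Consequently,*
$$\mathbb E\,\mathcal L(\hat\theta)\le\inf_\theta\ \mathbb E\Bigg[\frac{\tilde J_H(\theta)}H+K\sqrt{\frac{D_H(\theta)}H}\Bigg]+C\sqrt{\frac pn}.$$

The main step is to show that the per-round loss is Hölder continuous in $\theta$, uniformly in $H$. We cut time at the rounds in which two models both overdraw. On a short piece, the lifted projection keeps the two filtered trajectories close to each other. On a long piece, each stays close to its own pure ML trajectory.

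## 5 Case Study

The excess loss compares each filter with its own best parameter. We now compare the filters directly, using the same model and instances.

**Proposition 5.1.** *In the setting of Theorem 4.1, fix any continuous least-restrictive filter.*

1. *For every learner and every $n\le cpH$, there is a distribution on $\mathcal Y$ with $\min_\theta\mathcal L(\theta)=0$ and $\mathbb E\,\mathcal L(\hat\theta)\ge c$.*
2. *Measure the distance between two policies by averaging $\sum_h|u_h-u_h'|$ over a dataset, with each policy on its own trajectory. On some dataset, the unfiltered policies have diameter at most $C$. On the same dataset, $2^{cpH}$ filtered policies are pairwise at distance at least $cH$.*
3. *With LIFT in place of this filter, $J_H/H\le C/\sqrt H$ for every parameter and every instance in $\mathcal Y$.*

In part 1, finetuning reaches zero training loss and still has constant test loss. Part 2 shows that the filter can increase the covering number exponentially. Table 1 collects the results.

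**Table 1.** The scalar system with bounded weights and $C_1>1$.

| Filter | Safety guarantee | Worst-case $\mathcal E_n$ for $n\ge pH$ | Worst-case per-round loss on $\mathcal Y$ for $n\le cpH$ |
|---|---|---|---|
| None | No | $O(\sqrt{p/n})$ | $0$ |
| LAOC | Yes | $\Theta(\sqrt{pH/n})$ | $\Omega(1)$ |
| Any continuous least-restrictive filter | Yes | $\Omega(\sqrt{pH/n})$ | $\Omega(1)$ |
| LIFT | Yes | $O(\sqrt{p/n})$ | $O(H^{-1/2})$ |

## 6 Concluding Remarks

With bounded reservation weights, passing every safe action through a continuous filter can cost a factor $H$ in training data. For linear-quadratic systems, a lifted projection removes this factor and keeps the safety guarantee. These are worst-case results, and they do not contradict the experiments in [1]. We leave open the sample complexity of randomized or discontinuous least-restrictive filters, and the extension of Theorem 4.5 to action limits, nonquadratic risks and nonlinear dynamics.

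## Appendix

## A Proof of Theorem 4.1

Set $x_1=0$, $k=2+a^2\in[2,3]$, $v=(1+\bar q)^{-1/2}$ and $\eta=v^2/4$. The model is
$$\tilde\pi_{\theta,h}(x)=\mu_h+\langle\varphi_h,\theta\rangle-a(x-x_h^\dagger),$$
where $\mu_h\in\mathbb R$ and $\varphi_h\in\mathbb R^p$ are features. Unless stated otherwise, $\varphi_h=0$. Fix a continuous least-restrictive filter. The instances below do not depend on this choice.

**Step 1: Blocks.** A *block* $(\mu,X)$ occupies two rounds among $1,\dots,H-2$. It starts with $x=x^\dagger=0$ and some budget $S\ge0$. In its first round, the model proposes $\mu$ and the disturbance is $X$. In its second round, both features are zero and the disturbance is $-aX$.

If the filter plays $u$ in the first round $h$, the slack is $S-(1+q_h)u^2$. Since $1\le q_h\le\bar q$,
$$u^2\le S/2,\qquad\text{and}\qquad u=\mu\ \text{ whenever }\ S\ge(1+\bar q)\mu^2. \tag{5}$$

In the second round, $x^\dagger=-X$ and $x=u-X$, and the model proposes $-au$. This action returns both states to zero. It leaves both the budget and the slack equal to
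$$S+\lambda X^2+2Xu-ku^2. \tag{6}$$
This quantity is at least $(1+q_h-k-1/\lambda)u^2$, which is nonnegative by Assumption 3.3. The proposal is therefore safe, and the filter must play it. So (6) is the budget after the block.

**Step 2: Shifts and gates.** Call $\ell=[S-\eta]^+$ the *level*. For any real $d$, we build a *shift by $d$* that takes budget $S$ to level $[S+d-\eta]^+$.

For $d\ge0$, use the block $(0,\sqrt{d/\lambda})$.

For $d<0$, use $N=\lceil(1+\bar q)|d|/(k\eta)\rceil$ blocks $(\mu,0)$ with $Nk\mu^2=|d|$. Then $(1+\bar q)\mu^2\le\eta$. If every proposal is played, the budget becomes $S+d$. Otherwise, at the first rejection the budget is at least $S+d$, and by (5) it is below $\eta$. The remaining blocks cannot raise it. The final level and $[S+d-\eta]^+$ are then both zero.

A *gate* $(M,d)$ is the block $(v,X)$ with $X=-M/v$, followed by a shift by $d-(\lambda X^2+2Xv-kv^2)$. If the filter plays $u$ in its first round, the new level is
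$$\ell_{\rm new}=\big[S-\eta+k(v^2-u^2)+2M(1-u/v)+d\big]^+. \tag{7}$$

If $\ell\ge1$, then (5) gives $u=v$, so $\ell_{\rm new}=[\ell+d]^+$. If $\ell=0$, then $0\le S\le\eta$ and $|u|\le v/2$. In that case,
$$S-\eta+k(v^2-u^2)\in[0,3],\qquad 2(1-u/v)\ge1 .$$
With $\bar\ell=13+10/v$, we obtain the following gates.

| Gate | $(M,d)$ | New level from $\ell=0$ | New level from $1\le\ell\le\bar\ell$ |
|---|---|---|---|
| Fold | $(5,-1)$ | at least $4$ | $\ell-1$ |
| Flip | $(\bar\ell+1,-\bar\ell)$ | at least $1$ | $0$ |
| Hold | $(-3,0)$ | $0$ | $\ell$ |

A fold preserves the bound $\ell\le\bar\ell$. For $\ell\ge1$ this is in the table. For $\ell\le1$, we have $|u|\le1$ by (5), and (7) is at most $13+10/v$.

**Step 3: Instances.** For $i\le p$, $j\le m$ and $b\in\{0,1\}$, the instance $(i,j,b)$ has four parts.

1. Shift by $4+\eta$. Then run the shift by $-4$, with each proposal $\mu$ replaced by $\theta_i\mu$ using the feature $\varphi_h$. The budget stays at least $\eta$, so all proposals are played and the level becomes $4-4\theta_i^2$.
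2. Apply $4(j-1)$ folds. Call the resulting level $\ell_{ij}(\theta_i)$.
3. If $b=1$, shift by $-2$. If $b=0$, shift by $-1$ and then flip.
4. Apply $m$ holds. In the first round of each, the loss is $\min\{1,\,2|u_h-v|/v\}$.

All other losses are zero, and unused rounds have zero features and disturbances.

Each shift and gate has bounded length and bounded data. So for large $H$, we can take $m\ge cH$ and fit all four parts into $H-2$ rounds. Assumption 3.2 holds because $\tilde e_{h+1}=\mu_h+\langle\varphi_h,\theta\rangle$ and each $\varphi_h$ has at most one nonzero entry.

The filter is deterministic and online. Hence the level after a given number of folds is the same function of $\theta_i$ in all instances with index $i$ that contain those folds. These functions are continuous.

If the holds start at level at least $1$, the filter plays $v$ in each of them and $J_H=0$. If they start at level $0$, it plays $|u|\le v/2$ in each and $J_H=m$. Therefore
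$$\begin{aligned}
b=1:&\quad J_H=0\ \text{ if }\ell_{ij}\ge3,\qquad J_H=m\ \text{ if }\ell_{ij}\le2;\\
b=0:&\quad J_H=0\ \text{ if }\ell_{ij}\le1,\qquad J_H=m\ \text{ if }\ell_{ij}\ge2.
\end{aligned} \tag{8}$$

**Step 4: Every pattern occurs.** Let $I_0=[0,1]$ and $I_1=[3,4]$. We claim that for every $\sigma\in\{0,1\}^{p\times m}$, some $\theta^\sigma$ satisfies $\ell_{ij}(\theta_i^\sigma)\in I_{\sigma_{ij}}$ for all $i,j$.

Fix $i$, and suppose that the image of a compact interval $\Theta_{j-1}$ under $\ell_{ij}$ contains $[0,4]$. This holds for $j=1$ with $\Theta_0=[0,1]$. By continuity, some compact subinterval $\Theta_j\subseteq\Theta_{j-1}$ has image exactly $I_{\sigma_{ij}}$.

For $j<m$, follow the range of the level over $\Theta_j$ through the next four folds. If the range contains $0$ and $1$, then after one fold it contains $0$ and a number at least $4$. By the intermediate value theorem, it contains $[0,4]$. This applies to all four folds when $\sigma_{ij}=0$. When $\sigma_{ij}=1$, three folds turn $[3,4]$ into $[0,1]$, and it applies to the fourth.

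In both cases, $\ell_{i,j+1}(\Theta_j)\supseteq[0,4]$. Any $\theta_i^\sigma\in\Theta_m$ proves the claim.

**Step 5: The statistical bound.** We use Assouad's method [14]. Under the distribution $\mathcal P_\sigma$, the pair $(i,j)$ is uniform, and $b=\sigma_{ij}$ with probability $\frac12+\gamma$.

A parameter $\theta$ defines guesses $\hat\sigma_{ij}=\mathbf 1\{\ell_{ij}(\theta_i)>2\}$. Let $\operatorname{err}(\theta)$ be the fraction of guesses that differ from $\sigma$. By (8), the instance $(i,j,1-\hat\sigma_{ij})$ has loss $m$. Thus
$$\mathcal L(\theta)\ge\frac mH\Big(\frac12-\gamma+2\gamma\operatorname{err}(\theta)\Big),\qquad \mathcal L(\theta^\sigma)=\frac mH\Big(\frac12-\gamma\Big). \tag{9}$$

Take $\gamma=\min\{1/4,\sqrt{pm/(32n)}\}$. If two patterns differ in one entry, the Kullback–Leibler divergence between their $n$-sample laws is
$$\frac{n}{pm}\,2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{16n\gamma^2}{pm}\le\frac12 .$$
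By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniformly random $\sigma$, each guess of any learner is wrong with probability at least $1/4$. By (9), some $\sigma$ gives $\mathcal E_n\ge m\gamma/(2H)$. Since $m\ge cH$, the theorem follows. ∎

## B Proof of Proposition 4.2

We use the following standard consequence of Dudley's entropy integral.

**Lemma B.1** ([15, Chapter 5]). *Let a class of bounded loss functions have diameter at most $b$ and covering numbers $\mathcal N(\tau)$, both in the supremum norm. An empirical minimizer on $n$ independent samples has expected excess loss at most an absolute constant times*
$$n^{-1/2}\int_0^b\sqrt{\ln\mathcal N(\tau)}\,d\tau .$$

We show that, on every instance, the trajectory of LAOC is $e^{CH}$-Lipschitz in $\theta$.

Fix a round $h<H$, and write
$$\omega=\sqrt{S_{h-1}},\qquad e=e_h,\qquad N^2=\omega^2+r_h^\dagger,\qquad b=u_h^\dagger-ae .$$
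Since $q_{h-1}e^2\le\omega^2$, both $|e|$ and $|b|$ are at most $CN$. The action $u_h=b+\xi$ gives $e_{h+1}=\xi$ and
$$S_h=T-2b\xi-\xi^2,\qquad T=\omega^2+(1+\lambda)r_h^\dagger-(x_h^\dagger+e)^2-b^2 .$$

Define $\lambda_0\in(0,\lambda)$ by $1+1/\lambda_0=\sqrt{C_1}\,(1+1/\lambda)$. Young's inequality and Assumption 3.3 give
$$\begin{aligned}T&\ge\omega^2+(\lambda-\lambda_0)r_h^\dagger-(1+1/\lambda_0)(1+a^2)e^2\\&\ge(1-C_1^{-1/2})\,\omega^2+(\lambda-\lambda_0)r_h^\dagger\ \ge\ cN^2 .\end{aligned}$$
The safe values of $\xi$ form the interval with endpoints
$$\frac{-b\pm\sqrt{b^2+(1+q_h)T}}{1+q_h}.$$
Every safe $\xi$ has $|\xi|\le CN$ and $S_h\ge\max\{\xi^2,\ cN^2-CN|\xi|\}$. Hence $S_h\ge c'N^2$ for a constant $c'>0$.

Now compare two parameters, using primes for the second run and $\Delta$ for differences. Let $P$ be either the radicand above or $S_h$. It is a quadratic form with bounded coefficients, its variables have size $O(N)$, and it is $\Omega(N^2)$. Therefore
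$$\big|\sqrt P-\sqrt{P'}\big|=\frac{|P-P'|}{\sqrt P+\sqrt{P'}}$$
is at most $C$ times the total change in its variables. If $N=N'=0$, this conclusion is trivial.

Applied to the radicand, this shows that the endpoints move by at most $C(|\Delta\omega|+|\Delta e|)$. Clipping is $1$-Lipschitz in the proposal and in each endpoint, so
$$|\Delta\xi|\le C\big(|\Delta\omega|+|\Delta e|+\|\Delta\theta\|_\infty\big).$$
Applied to $S_h$, it then gives a bound of the same form for $|\Delta\sqrt{S_h}|$.

In round $H$, the safe set is $|u_H|\le\sqrt{T+b^2}$. The assumption on $q_{H-1}$ gives $T+b^2\ge cN^2$ by the same calculation, so $|\Delta u_H|$ obeys the same bound. Induction over the rounds proves the Lipschitz claim.

Safety gives $R_H\le(1+\lambda)K^2H$, and hence $|J_H|/H\le C$. The class of functions $J_H/H$ therefore has bounded diameter and $\ln\mathcal N(\tau)\le p\ln(1+e^{CH}/\tau)$. Lemma B.1 completes the proof. ∎

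## C Proofs of Theorems 4.3 and 4.4

**Proof of Theorem 4.3.** Step 4 of Algorithm 1 gives $t_h^2+\|\nu_h\|^2\le t_{h-1}^2+\psi_h(e_h)$. By (3), the quantity $s_h-t_h^2$ is nondecreasing. It starts at zero, so $s_h\ge t_h^2\ge0$. ∎

A *lifted trajectory* is a system trajectory together with numbers $t_h\ge0$, where $t_0=0$. For each lifted trajectory, put $\zeta_h=(t_h,\nu_h)$ and $\rho_h=(t_{h-1}^2+\psi_h(e_h))^{1/2}$. For two lifted trajectories on the same instance, let $\Delta$ denote differences and define
$$\Phi_h=(\Delta t_h)^2+q_h\|\Delta x_{h+1}\|^2 .$$
Note that $\Phi_0=0$.

**Lemma C.1.** *Any two lifted trajectories satisfy*
$$\|\Delta z_h\|^2+\Phi_h-\Phi_{h-1}\le\|\Delta\zeta_h\|^2-(\Delta\rho_h)^2. \tag{10}$$

*Proof.* By (1), $\psi_h$ is a nonnegative polynomial of degree at most two. Hence $\psi_h(e)=\|L_he+l_h\|^2$ for some matrix $L_h$ and vector $l_h$. We have the polynomial identity
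$$g_h(e,u)-(1+\lambda)r_h^\dagger-q_{h-1}\|e\|^2=\|G_h(u-\kappa_h(e))\|^2-\|L_he+l_h\|^2 .$$
Evaluating the degree-two parts at $(\Delta x_h,\Delta u_h)$ gives
$$\|\Delta z_h\|^2+q_h\|\Delta x_{h+1}\|^2-q_{h-1}\|\Delta x_h\|^2=\|\Delta\nu_h\|^2-\|L_h\Delta x_h\|^2. \tag{11}$$
Add $(\Delta t_h)^2-(\Delta t_{h-1})^2$ to both sides. Since $\rho_h=\|(t_{h-1},L_he_h+l_h)\|$, the triangle inequality gives $(\Delta\rho_h)^2\le(\Delta t_{h-1})^2+\|L_h\Delta x_h\|^2$. This proves (10). ∎

**Proof of Theorem 4.4.** Let $\delta_h=D_h-D_{h-1}$. By induction, $\tilde t_h^2=\tilde s_h+D_h$. Moreover, $\tilde t_h^2$ and $\delta_h$ are the positive and negative parts of $\tilde t_{h-1}^2+\tilde s_h-\tilde s_{h-1}$. By (3),
$$\|\tilde\zeta_h\|^2=\tilde\rho_h^2+\delta_h .$$

Compare LIFT with the pure ML trajectory lifted by $\tilde t_h$. Step 4 gives $\|\Delta\zeta_h\|=[\|\tilde\zeta_h\|-\rho_h]^+$. Also,
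$$(\|\tilde\zeta_h\|-\rho_h)^2-(\tilde\rho_h-\rho_h)^2=\delta_h-2\rho_h(\|\tilde\zeta_h\|-\tilde\rho_h)\le\delta_h .$$
Lemma C.1 now yields
$$\|z_h-\tilde z_h\|^2+\Phi_h-\Phi_{h-1}\le\delta_h. \tag{12}$$
Summing proves (4), and the Cauchy–Schwarz inequality gives the loss bound.

For optimality, take $A=0$, $B=1$, the zero prior, zero disturbances, $x_1=\lambda^{-1/2}$ and $H=2M$. Let $\mu=(2M+\bar q)^{-1/2}$. A model that proposes $\mu$ for $M$ rounds and then $0$ has $D_H=0$. A filter satisfying (4) with any factor must follow it.

Now consider the model that always proposes $\mu$. As $M\to\infty$, it has $D_H=1+o(1)$. Since the filter is online, it follows this model for $M$ rounds too, leaving
$$S_M=1-(2M-1)\mu^2=o(1).$$
Safety forces $\sum_{h>M}\|z_h\|^2=o(1)$, whereas $\sum_{h>M}\|\tilde z_h\|^2=2M\mu^2\to1$. The total squared correction is therefore at least $(1-o(1))D_H$. ∎

## D Proof of Theorem 4.5

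Throughout this section, Assumptions 3.1 and 3.2 hold.

**Lemma D.1.** *We have $\delta_h\le C$ for all $h$. Moreover, LIFT and its pure ML trajectory satisfy, for all $0\le i<j\le H$,*
$$\sum_{h=i+1}^j\|z_h-\tilde z_h\|^2+\Phi_j\le C+D_j-D_i .$$

*Proof.* By (3) and the definition of $\delta_h$,
$$\delta_h\le\|\tilde\nu_h\|^2\le g_h(\tilde e_h,\tilde u_h)\le C .$$
Step 4 gives $\|\nu_h-\tilde\nu_h\|\le\|\tilde\nu_h\|$. Validity implies $\bar q\ge1$, so (11) gives
$$q_h\|\Delta x_{h+1}\|^2\le(1-1/\bar q)\,q_{h-1}\|\Delta x_h\|^2+C .$$
Thus $q_h\|\Delta x_{h+1}\|^2$ is bounded uniformly in $h$.

If $\delta_h>0$, then $\tilde t_h=t_h=0$, so $\Phi_h\le C$. If $\delta_h=0$, then $\Phi_h\le\Phi_{h-1}$ by (12). Hence $\Phi_i\le C$ for all $i$. Summing (12) over $i<h\le j$ finishes the proof. ∎

**Lemma D.2.** *On every instance, the LIFT trajectories for parameters $\theta$ and $\theta'$ satisfy*
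$$\frac1H\sum_{h=1}^H\|z_h-z_h'\|^2\le C\|\theta-\theta'\|_\infty^{1/2}.$$

*Proof.* Let $d=\|\theta-\theta'\|_\infty\in(0,1]$ and $\chi_h=|\tilde t_h^2-(\tilde t_h')^2|$. Note that $(\tilde t_h-\tilde t_h')^2\le\chi_h$. The increments
$$\tilde s_h-\tilde s_{h-1}=(1+\lambda)r_h^\dagger-\|\tilde z_h\|^2-q_h\|\tilde e_{h+1}\|^2+q_{h-1}\|\tilde e_h\|^2$$
of the two models differ by at most $Cd$. For real numbers, $|\alpha^+-\beta^+|+|\alpha^--\beta^-|=|\alpha-\beta|$. Therefore
$$\chi_h+|\delta_h-\delta_h'|\le\chi_{h-1}+Cd. \tag{13}$$

Cut $\{1,\dots,H\}$ after each round in which both $\delta_h$ and $\delta_h'$ are positive. Consider one piece $I=\{i+1,\dots,j\}$, of length $T$. We have $\chi_i=0$, so (13) gives
$$\max_{h\in I}\chi_h\le CdT,\qquad\sum_{h\in I}|\delta_h-\delta_h'|\le CdT. \tag{14}$$
With $\Phi$ now comparing the two LIFT trajectories, put
$$E_I=\sum_{h\in I}\|z_h-z_h'\|^2+\Phi_j-\Phi_i .$$
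We bound $E_I$ in two ways.

*First bound.* For unit vectors $o,o'$ and numbers $b,b'\ge0$,
$$\|bo-b'o'\|^2=(b-b')^2+bb'\|o-o'\|^2 .$$
Step 4 keeps the direction of $\tilde\zeta_h$ and replaces its length by $\min\{\|\tilde\zeta_h\|,\rho_h\}$. This cannot increase the second term, and it increases the first by at most $(\rho_h-\rho_h')^2$. Hence
$$\|\zeta_h-\zeta_h'\|^2-(\rho_h-\rho_h')^2\le\|\tilde\zeta_h-\tilde\zeta_h'\|^2\le\chi_h+\|\tilde\nu_h-\tilde\nu_h'\|^2 .$$
The polynomial $g_h(e,u)-\|G_h(u-\kappa_h(e))\|^2=\min_{u'}g_h(e,u')$ is nonnegative, and so is its degree-two part. Thus
$$\|\tilde\nu_h-\tilde\nu_h'\|^2\le\|\tilde z_h-\tilde z_h'\|^2+q_h\|\tilde x_{h+1}-\tilde x_{h+1}'\|^2\le Cd^2 .$$
Lemma C.1 and (14) give $E_I\le CdT^2$.

*Second bound.* In every round of $I$ except possibly the last, one of $\delta_h,\delta_h'$ is zero. By (14) and Lemma D.1,
$$\sum_{h\in I}(\delta_h+\delta_h')\le C(1+dT).$$
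The expression $(\sum_{h\in I}\|\Delta z_h\|^2+\Phi_j)^{1/2}$ is a seminorm of the difference between two lifted trajectories. Between each LIFT trajectory and its pure ML trajectory, its square is at most $C(1+dT)$, by Lemma D.1. Between the two pure ML trajectories, its square is at most $CdT$, by Assumption 3.2 and (14). The triangle inequality and $\Phi_i\ge0$ give $E_I\le C(1+dT)$.

Use the first bound when $T\le d^{-1/2}$ and the second otherwise. In both cases, $E_I\le CT\sqrt d$. When we sum over the pieces, the terms $\Phi$ telescope, and the lemma follows. ∎

**Proof of Theorem 4.5.** By Lemma D.2 and the Cauchy–Schwarz inequality, on every instance,
$$\frac{|J_H(\theta)-J_H(\theta')|}{H}\le C\|\theta-\theta'\|_\infty^{1/4}.$$
Safety gives $|J_H|/H\le C$, as in Appendix B. The class of functions $J_H/H$ therefore has bounded diameter and $\mathcal N(\tau)\le(1+(C/\tau)^4)^p$. Lemma B.1 gives $\mathcal E_n\le C\sqrt{p/n}$. The second statement follows from Theorem 4.4. ∎

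## E Proof of Proposition 5.1

We use the notation of Appendix A.

*Part 1.* Take $\gamma=1/2$ in (9), so that $\mathcal L(\theta^\sigma)=0$. Let $\sigma$ be uniform and let $n\le pm/2$. Each pair $(i,j)$ is absent from the sample with probability at least $1/2$. In that event, the guess for $\sigma_{ij}$ is wrong with probability $1/2$. Hence some $\sigma$ gives $\mathbb E\,\mathcal L(\hat\theta)\ge m/(4H)$.

*Part 2.* Use the $pm$ instances $(i,j,1)$ as the dataset. The unfiltered policies differ only during the first part of each instance, which has bounded length. So their diameter is at most $C$.

For $pm\ge8$, the Varshamov–Gilbert bound [14, Lemma 2.9] provides at least $2^{pm/8}$ patterns with pairwise Hamming distance at least $pm/8$. Consider two of the corresponding parameters $\theta^\sigma$, and an instance on which their patterns differ. In each of the $m$ holds, one policy plays $v$ and the other plays at most $v/2$. Their distance is therefore at least $mv/16$.

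*Part 3.* Let the holds begin after round $i$. Each hold leaves the pure ML budget unchanged, and has bounded length and data. So $\tilde s_h\ge\tilde s_i-C$ for all $h\ge i$, which gives $D_H-D_i\le C$. Lemma D.1 then gives
$$\sum_{h>i}\|z_h-\tilde z_h\|^2\le C .$$
The losses vanish up to round $i$, and the pure ML trajectory has zero loss afterwards. The Cauchy–Schwarz inequality gives $J_H\le C\sqrt H$. ∎
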